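# Ambiguous Joint Chance Constraints under Mean and Dispersion Information around a Nominal Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider joint chance constraints with right-hand side uncertainty whose random vector is the sum of a nominal term with a known distribution and an arbitrarily dependent perturbation. The perturbation lies in a convex cone and obeys a conic bound on a convex dispersion function that is positively homogeneous of degree $p\ge1$. If $p=1$, its mean may be prescribed as well. Under a Slater condition, we prove that the worst-case probability is an $\alpha$-concave set function whenever the nominal distribution is $\alpha$-concave with $-1/p\le\alpha\le1$. The pessimistic chance constraint is then convex at every risk level. This contains the convexity theorems of Hanasusanto, Roitch, Kuhn and Wiesemann (a nominal point mass) and of Shen and Jiang (a single norm bound). For log-concave nominal distributions we derive an exact convex reformulation, which reduces to the conic system of Hanasusanto *et al.* in their setting. For $p=1$ we give a sampling algorithm whose effort is polynomial in the problem size and in the reciprocals of the relative accuracy, the risk level and the confidence level. Examples show that the range of $\alpha$ cannot be enlarged and that a mean condition can destroy convexity for every $p>1$.

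## 1 Introduction

A planner who must meet several uncertain requirements at once often asks for the cheapest decision that meets all of them with high probability. Let the decision $x$ range over a polytope $\mathcal X\subseteq\mathbb R^n$, and write the requirements as $T\tilde\xi<u(x)$, where $T\in\mathbb R^{m\times k}$ is constant, $u$ is affine and $\tilde\xi$ is random. If the distribution of $\tilde\xi$ can be any member of an *ambiguity set* $\mathcal P$, a cautious planner solves

$$
\begin{aligned}
&\text{minimize} && c^\top x\\
&\text{subject to} && x\in\mathcal X,\qquad \inf_{\mathbb P\in\mathcal P}\mathbb P[T\tilde\xi<u(x)]\ge1-\epsilon
\end{aligned}
\tag{1}
$$

for a risk level $\epsilon\in(0,1)$. The last requirement is a *pessimistic joint chance constraint*. Its feasible set is nonconvex in general, and the exceptions closest to our work come from three sources.

The first is the shape of the distribution. Prékopa [14, 15] proved convexity when $\mathcal P$ consists of one log-concave distribution, and Borell's theory [3] extends this to $\alpha$-concave distributions. Kullback–Leibler balls reduce to this case after a change of the risk level [11].

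The second is homogeneity. Hanasusanto, Roitch, Kuhn and Wiesemann [10, Theorem 2] gave a conic representation when $\mathcal P$ prescribes the mean, a conic support and a bound on a vector-valued dispersion function that is positively homogeneous of degree one. They also proved strong NP-hardness when the conic support, the homogeneity or the constancy of $T$ is given up. Xie and Ahmed [18] found further convex cases among moment ambiguity sets, including positively homogeneous nonlinear safety conditions and sets with a single moment constraint. These models have no nominal distribution.

The third is optimal transport. Shen and Jiang [17, Theorem 8] proved convexity for type-1 Wasserstein balls around an $\alpha$-concave distribution with $\alpha\ge-1$, and they gave a globally convergent block coordinate ascent method. Balls around empirical distributions lead to mixed-integer programs instead [6]. Chaouach, Oomen and Boskos [4, 5] studied ambiguity sets with several transport budgets in a data-driven setting.

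We show that the three sources of convexity can be combined. We write $\tilde\xi=\tilde\zeta+\tilde\eta$, where $\tilde\zeta$ has a nominal distribution $\mathbb Q$ and the perturbation $\tilde\eta$ is described by mean and dispersion information. For example, $\tilde\zeta$ may be a Gaussian forecast error and $\tilde\eta$ an unbiased model error with a separate mean absolute deviation bound for each component.

Dualizing the information on $\tilde\eta$ expresses the feasible set as a *union*, over the multipliers, of feasible sets with a single transport budget. Convexity of each member says nothing about the union, because two feasible decisions may be certified by different transport costs. Our main technical step is an inequality that compares two such costs. Under the assumptions of Section 2, it leads to the first of the following contributions.

- If the dispersion has degree $p$ and $\mathbb Q$ is $\alpha$-concave with $-1/p\le\alpha\le1$, then the worst-case probability satisfies the same Brunn–Minkowski inequality as $\mathbb Q$. A mean condition is allowed when $p=1$. In particular, problem (1) is convex. To our knowledge, this convexity is new even for a type-1 Wasserstein ball around a Gaussian distribution intersected with a mean condition.
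- For log-concave $\mathbb Q$ we give an exact convex reformulation. For $p=1$ it uses the variables of [10, Theorem 2], and it recovers that theorem when $\mathbb Q$ is the point mass at the origin.
- For $p=1$ and $\alpha\ge-1$, samples from $\mathbb Q$ and conic programs suffice to solve (1) to additive accuracy $\delta$ with high probability. The effort is polynomial in the problem size, a scale bound divided by $\delta$, and $1/(\epsilon(1-\epsilon))$.
- Both limits on $\alpha$ are sharp, and so is the restriction of the mean condition to $p=1$.

We retain the constant matrix $T$ and the conic support of the perturbation. For a general nominal distribution our reformulation contains an integral and is not a finite conic program.

Section 2 states the model, and Section 3 contains the main results. Section 4 revisits the project management problem of [10] and, in the case without support constraints, replaces its exponentially large formulation by one of linear size. The proofs are collected in the appendix.

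**Notation:** We write $v\preceq_{\mathcal D}w$ if $w-v\in\mathcal D$ and $v\prec_{\mathcal D}w$ if $w-v\in\operatorname{int}\mathcal D$. A star denotes a dual cone, $\mathbf e$ is the vector of ones, $t_i^\top$ is row $i$ of $T$, $a_+=\max\{a,0\}$, and $\delta_0$ is the point mass at the origin. Throughout, $\theta_0,\theta_1>0$ are weights that sum to one. For $a_0,a_1>0$ we set

$$M_\alpha(a_0,a_1)=(\theta_0a_0^\alpha+\theta_1a_1^\alpha)^{1/\alpha},\qquad M_0(a_0,a_1)=a_0^{\theta_0}a_1^{\theta_1},$$

and $M_\alpha(a_0,a_1)=0$ if $a_0a_1=0$. This mean is nondecreasing in $\alpha$. A function $g\ge0$ is *$\alpha$-concave* if $g(\theta_0x_0+\theta_1x_1)\ge M_\alpha(g(x_0),g(x_1))$ for all points and weights. A distribution $\mathbb Q$ is *$\alpha$-concave* if $\mathbb Q[\theta_0C_0+\theta_1C_1]\ge M_\alpha(\mathbb Q[C_0],\mathbb Q[C_1])$ for all compact sets and weights. *Log-concave* means $0$-concave.

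## 2 Model Formulation

Fix a distribution $\mathbb Q$ on $\mathbb R^k$, a set $\Xi\subseteq\mathbb R^k$, a proper cone $\mathcal D\subseteq\mathbb R^\ell$ and a dispersion function $d:\mathbb R^k\to\mathbb R^\ell$. Let $\Pi_0$ contain the distributions of $(\tilde\zeta,\tilde\eta)$ on $\mathbb R^k\times\Xi$ under which $\tilde\zeta\sim\mathbb Q$ and both $\tilde\eta$ and $d(\tilde\eta)$ are integrable. We set

$$
\begin{aligned}
\Pi&=\{\pi\in\Pi_0:\ \mathbb E_\pi[\tilde\eta]=\mu,\ \ \mathbb E_\pi[d(\tilde\eta)]\preceq_{\mathcal D}\sigma\},\\
\mathcal P&=\{\text{distribution of }\tilde\zeta+\tilde\eta\text{ under }\pi:\ \pi\in\Pi\}.
\end{aligned}
\tag{2}
$$

The *mean-free variant* omits the equation $\mathbb E_\pi[\tilde\eta]=\mu$. Unless stated otherwise, we assume the following.

**(S)** $\Xi$ is a closed convex cone.

**(D)** $d$ is convex with respect to $\preceq_{\mathcal D}$, and there is $p\ge1$ with $d(a\eta)=a^pd(\eta)$ for all $a\ge0$ and all $\eta$.

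**(M)** If $p>1$, the mean-free variant is used. If $p=1$, either variant may be used.

**(A)** $\mu\in\Xi$ and $d(\mu)\prec_{\mathcal D}\sigma$. If the mean condition is present, then $\mu\in\operatorname{int}\Xi$.

In the mean-free variant, $\mu$ only serves as a Slater point. Condition (D) implies that $d$ is continuous. One further assumption will be invoked explicitly.

**(Q)** $\mathbb Q$ is $\alpha$-concave for some $\alpha\in[-1/p,1]$.

By Borell's theorem [3], a distribution on $\mathbb R^k$ is $\alpha$-concave, $\alpha<1/k$, if it has an $\alpha/(1-k\alpha)$-concave density. Thus (Q) covers all log-concave densities and all multivariate Student distributions with at least $p$ degrees of freedom. Point masses are $\alpha$-concave for every $\alpha$.

For $\mathbb Q=\delta_0$ and $p=1$, the set (2) is the ambiguity set of [10, Theorem 2]. The mean-free variant with $\Xi=\{0\}$ gives the classical chance constraint. With $\Xi=\mathbb R^k$ and $d(\eta)=\|\eta\|^p$, it gives a type-$p$ Wasserstein ball. If $p=1$ and $\mathbb Q$ has a mean, adding the condition $\mathbb E[\tilde\eta]=0$ restricts this ball to distributions with the nominal mean. Other choices of $d$ give separate transport budgets for groups of coordinates, separate budgets for upward and downward errors, or a semidefinite bound on $\mathbb E[\tilde\eta\tilde\eta^\top]$.

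## 3 Pessimistic Chance Constraints

We first study the worst-case probability of an arbitrary event (Section 3.1). We then reformulate the chance constraint (Section 3.2), bound the effort of solving problem (1) (Section 3.3) and examine the assumptions (Section 3.4).

### 3.1 The Uncertainty Quantification Problem

For a Borel set $A\subseteq\mathbb R^k$, let $\underline{\mathbb P}(A)=\inf_{\mathbb P\in\mathcal P}\mathbb P[A]$. Put $\mathcal B=\mathbb R^k$ if the mean condition is present and $\mathcal B=\{0\}$ otherwise. Each pair $(\beta,\gamma)\in\mathcal B\times\mathcal D^*$ defines a transport cost and a price,

$$f(\eta)=\gamma^\top d(\eta)-\beta^\top\eta,\qquad L(\beta,\gamma)=\sigma^\top\gamma-\mu^\top\beta .$$

The function $f$ is positively homogeneous of degree $p$ by (D) and (M), and

$$\mathbb E_\pi[f(\tilde\eta)]\le L(\beta,\gamma)\qquad\forall\pi\in\Pi.\tag{3}$$

We call the pair *admissible* if $f\ge0$ on $\Xi$. Its *escape cost* for $A$ is

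$$\rho(\zeta)=\inf\{f(\eta):\eta\in\Xi,\ \zeta+\eta\notin A\}\in[0,\infty].$$

The strict sublevel sets of $\rho$ are projections of Borel sets, so $\rho$ is universally measurable. The next statement is a version, for several constraints, of a known duality for transport balls [2, 9].

**Proposition 1** (Duality). *For every distribution $\mathbb Q$ and every Borel set $A$,*

$$\underline{\mathbb P}(A)=\max_{(\beta,\gamma)\text{ admissible}}\ \int_0^1\mathbb Q[\rho(\tilde\zeta)>s]\,ds-L(\beta,\gamma).\tag{4}$$

Two lemmas allow us to combine the maximizers of (4) for two different sets. The first is geometric. We use the convention $s/0=\infty$ for $s>0$.

**Lemma 1.** *Assume (Q), and let $A_0,A_1,A$ be Borel sets with $\theta_0A_0+\theta_1A_1\subseteq A$. For $j=0,1$, take an admissible pair with transport cost $f_j$ and escape cost $\rho_j$ for $A_j$, and put $S_j(s)=\mathbb Q[\rho_j(\tilde\zeta)>s]$. Fix $\pi\in\Pi$, and let $X_j=f_j(\tilde\eta)$ and $E=\{\tilde\zeta+\tilde\eta\notin A\}$. Then*

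$$\pi\Big[E\cap\Big\{\sum_j\theta_j(s_j/X_j)^{1/p}\ge1\Big\}\Big]\le1-M_\alpha\big(S_0(s_0),S_1(s_1)\big)\qquad\forall s_0,s_1>0.\tag{5}$$

Each inequality in (5) controls only a part of the failure event $E$. The second lemma turns the whole family into a bound on $E$, whatever the joint distribution of the two costs $X_0$ and $X_1$.

**Lemma 2.** *Let $p\ge1$ and $\alpha\in[-1/p,1]$. On a probability space with measure $\pi$, let $E$ be an event and let $X_0,X_1\ge0$ be integrable. Let $S_0,S_1:(0,\infty)\to[0,1]$ be nonincreasing functions that satisfy (5). If both numbers $q_j=\int_0^1S_j(s)\,ds-\mathbb E[X_j]$ are positive, then $\pi[E]\le1-M_\alpha(q_0,q_1)$.*

**Theorem 1** (Brunn–Minkowski Inequality). *Assume (Q). If $A_0,A_1,A$ are Borel sets with $\theta_0A_0+\theta_1A_1\subseteq A$, then*

$$\underline{\mathbb P}(A)\ \ge\ M_\alpha\big(\underline{\mathbb P}(A_0),\underline{\mathbb P}(A_1)\big).\tag{6}$$

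**Remark 1** (Nonlinear Safety Conditions). Let $\mathcal S\subseteq\mathbb R^n\times\mathbb R^k$ be convex with Borel sections $A(x)=\{\xi:(x,\xi)\in\mathcal S\}$. Then $\theta_0A(x_0)+\theta_1A(x_1)\subseteq A(\theta_0x_0+\theta_1x_1)$. Under (Q), the function $x\mapsto\underline{\mathbb P}(A(x))$ is therefore $\alpha$-concave. This covers strict and weak linear inequalities, jointly quasi-convex safety conditions, and the existence of a recourse decision $y$ with $T\xi+Wy\le u(x)$.

### 3.2 The Chance Constrained Program

Denote the nominal and the worst-case probability of safety by

$$F(u)=\mathbb Q[T\tilde\zeta<u],\qquad G(u)=\underline{\mathbb P}(\{\xi:T\xi<u\}).$$

Let $\mathcal I$ be the set of rows $i$ with $t_i^\top\eta>0$ for some $\eta\in\Xi$. If $\mathcal I$ is empty, then (4) gives $G=F$, and the constraint is a classical one. We thus assume from now on that $\mathcal I\neq\emptyset$. Define the convex cone

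$$\mathcal C=\Big\{(\beta,\gamma,\tau)\in\mathcal B\times\mathcal D^*\times\mathbb R_+^{\mathcal I}:\ \gamma^\top d(\eta)-\beta^\top\eta\ge\tau_i(t_i^\top\eta)_+^p\quad\forall\eta\in\Xi,\ i\in\mathcal I\Big\}.$$

For $\tau>0$, let $w(\tau)\in\mathbb R^m$ have the components $\tau_i^{-1/p}$ for $i\in\mathcal I$ and $0$ for $i\notin\mathcal I$.

**Lemma 3.** *For every distribution $\mathbb Q$,*

$$G(u)=\max_{(\beta,\gamma,\tau)\in\mathcal C}\ \mathbb E_{\mathbb Q}\Big[\mathbb I_{[T\tilde\zeta<u]}\min\Big\{1,\ \min_{i\in\mathcal I}\tau_i(u_i-t_i^\top\tilde\zeta)_+^p\Big\}\Big]-L(\beta,\gamma).\tag{7}$$

*The expectation equals $\int_0^1F(u-s^{1/p}w(\tau))\,ds$ if $\tau>0$, and it vanishes otherwise.*

**Theorem 2** (Pessimistic Chance Constraints).

*(i) Under (Q), the function $G$ is $\alpha$-concave, and the feasible set of (1) is convex for every $\epsilon\in(0,1)$.*

*(ii) For every $\mathbb Q$, the chance constraint in (1) holds if and only if there is $(\beta,\gamma,\tau)\in\mathcal C$ with $\tau>0$ and*

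$$\sigma^\top\gamma-\mu^\top\beta\le\epsilon,\qquad\Phi(u(x),\tau)\ge\epsilon,\tag{8}$$

*where*

$$\Phi(u,\tau)=\int_0^\infty\big[F(u-s^{1/p}w(\tau))-(1-\epsilon)\big]_+\,ds .$$

*(iii) If $\mathbb Q$ is log-concave, then $\Phi$ is jointly log-concave in $(u,\tau)$. The system in (ii) then defines a convex set in $(x,\beta,\gamma,\tau)$.*

For first-order dispersion, $\mathcal C$ is described by the constraints that appear in [10, Theorem 2]. Let $\operatorname{epi}(d)=\{(\eta,v):d(\eta)\preceq_{\mathcal D}v\}$.

**Lemma 4.** *Let $p=1$. A triple in $\mathcal B\times\mathcal D^*\times\mathbb R_+^{\mathcal I}$ belongs to $\mathcal C$ if and only if there are $\nu_i\in\mathbb R^k$, $i\in\mathcal I\cup\{0\}$, with*

$$\nu_0-\beta\in\Xi^*,\qquad\nu_i-\beta-\tau_it_i\in\Xi^*\ \ (i\in\mathcal I),\qquad(-\nu_i,\gamma)\in\operatorname{epi}(d)^*\ \ (i\in\mathcal I\cup\{0\}).\tag{9}$$

**Remark 2** (Nominal Point Mass). Let $\mathbb Q=\delta_0$. Then $\Phi(u,\tau)=\epsilon\min_{i\in\mathcal I}\tau_iu_i^p$ if $u>0$, and $\Phi(u,\tau)=0$ otherwise. The last constraint in (8) becomes

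$$u(x)>0,\qquad\tau_i\,u_i(x)^p\ge1\quad\forall i\in\mathcal I.$$

For $p=1$ these are the hyperbolic constraints of [10, Theorem 2], and (8)–(9) is the system stated there. The rows outside $\mathcal I$ contribute only $u_i(x)>0$ to that system, since one may take $\nu_i=\nu_0$ and any $\tau_i\ge0$ for them. A log-concave nominal distribution thus changes one ingredient of the known reformulation: its hyperbolic constraints are replaced by a single log-concave constraint.

### 3.3 Complexity Analysis

Evaluating $F$ exactly is #P-hard already for one safety condition and the uniform distribution on a cube [7]. We therefore seek approximate solutions and access $\mathbb Q$ through independent samples. We assume that a scale $R>0$ is known with

$$\|u(x)\|_\infty\le R,\ \ |c^\top x|\le R\quad\forall x\in\mathcal X,\qquad G(-R\mathbf e)<1-\epsilon,\qquad G(R\mathbf e)\ge1-\epsilon/2.\tag{10}$$

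The proof of the next theorem shows that such a scale exists whenever (1) is feasible. We count conic programs as solved exactly.

**Theorem 3.** *Let $p=1$, assume (Q) and (10), and let (1) be feasible with infimum $v^*$. For $\delta\in(0,R]$ and $\kappa\in(0,1)$, there is a randomized algorithm that, with probability at least $1-\kappa$, returns $x\in\mathcal X$ with*

$$c^\top x\le v^*+\delta,\qquad\inf_{\mathbb P\in\mathcal P}\mathbb P[T\tilde\xi<u(x)+\delta\mathbf e]\ge1-\epsilon.$$

*It draws samples from $\mathbb Q$ and solves conic programs over orthants, second-order cones, $\mathcal D^*$, $\Xi^*$ and $\operatorname{epi}(d)^*$. The number of samples and the number and size of the programs are polynomial in the size of the problem, $R/\delta$, $1/(\epsilon(1-\epsilon))$ and $\log(1/\kappa)$.*

Replacing $\mathbb Q$ by an empirical distribution generally destroys convexity. The algorithm uses the empirical model only to evaluate the convex model approximately. Theorem 1 bounds the resulting error because it also controls the dependence on the risk level.

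### 3.4 Limits of Convexity

Since (2) contains the model of [10], the hardness results of that paper apply when the conic support, the homogeneity or the constancy of $T$ is dropped. We now examine (Q) and (M).

**Theorem 4.** *Let $p\ge1$.*

*(i) For every $\alpha<-1/p$ there is an instance that satisfies (S), (D), (M) and (A), has an $\alpha$-concave nominal distribution, and for which $\{u:G(u)\ge1-\epsilon\}$ is nonconvex for some $\epsilon\in(0,1)$.*

*(ii) For every $\alpha>1$, inequality (6) fails for an instance that satisfies (S), (D), (M) and (A) and has the $\alpha$-concave nominal distribution $\delta_0$.*

*(iii) For every $p>1$ and every $\epsilon\in(0,1)$ there is an instance with a mean condition that satisfies (S), (D), (A) and (Q), and for which $\{u:G(u)\ge1-\epsilon\}$ is nonconvex.*

The risk level in part (i) may be close to one.

## 4 Project Management

We return to the application of [10, Section 5.1] without support constraints. A project is a directed acyclic graph on the tasks $1,\dots,k$, from which arcs implied by transitivity have been removed. After rescaling the fluctuations, task $j$ takes time $D_j(x)+\tilde\xi_j$, where $D_j$ is affine in the resource allocation $x$. Every path from a source to a sink must take less time than a deadline $y$. There may be exponentially many such safety conditions, and the formulation in [10] lists all of them.

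In (2) we take $\Xi=\mathbb R^k$, $\mathbb E[\tilde\eta]=0$ and $\mathbb E[(\tilde\eta_j)_+]\le b_j$ with $b>0$. Because the mean is zero, a bound on a weighted sum of the two semi-deviations of $\tilde\eta_j$, as used in [10], has this form. The *float* of task $j$ in the nominal scenario $\zeta$ is

$$\phi_j(\zeta)=y-\max_{P\ni j}\sum_{l\in P}(D_l(x)+\zeta_l),$$

where $P$ ranges over the source-to-sink paths. One forward and one backward pass through the graph give all floats.

**Proposition 2.** *For every $\mathbb Q$, the worst-case probability of meeting the deadline is*

$$\max_{\gamma\in\mathbb R^k_+}\ \mathbb E_{\mathbb Q}\Big[\min\Big\{1,\min_j\gamma_j\,\phi_j(\tilde\zeta)_+\Big\}\Big]-b^\top\gamma.\tag{11}$$

*For $\mathbb Q=\delta_0$, this probability is at least $1-\epsilon$ if and only if there are $a,z\in\mathbb R^k$ and $g\in\mathbb R^k_+$ with*

$$
\begin{aligned}
&a_j\ge0\ \text{ for all sources } j,\qquad z_j\le y\ \text{ for all sinks } j,\\
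&a_j\ge a_i+D_i(x),\quad z_i\le z_j-D_j(x)\quad\text{for all arcs }(i,j),\\
&g_j\,(z_j-a_j-D_j(x))\ge b_j\quad\text{for all } j,\qquad\mathbf e^\top g\le\epsilon.
\end{aligned}
\tag{12}
$$

System (12) is second-order cone representable, with a number of variables and constraints that is linear in the number of tasks and arcs.

## Appendix: Proofs

**Proof of Proposition 1.** For an admissible pair we have $f\ge0$ on $\Xi$ and $f(0)=0$, so

$$\inf_{\eta\in\Xi}\big\{\mathbb I_{[\zeta+\eta\in A]}+f(\eta)\big\}=\min\{1,\rho(\zeta)\}.\tag{13}$$

The expectation of the right-hand side under $\mathbb Q$ is the integral in (4). Together with (3), this proves "$\ge$" in (4).

For the converse, consider

$$V(\mu',\sigma')=\inf\big\{\pi[\tilde\zeta+\tilde\eta\in A]:\ \pi\in\Pi_0,\ \mathbb E_\pi[\tilde\eta]=\mu',\ \mathbb E_\pi[d(\tilde\eta)]\preceq_{\mathcal D}\sigma'\big\}.$$

In the mean-free variant, omit the equation and the argument $\mu'$, and set $\beta=0$ below. The function $V$ is nonnegative, and it is convex because $\Pi_0$ is convex. By (A) and the continuity of $d$, constant perturbations show that $V$ is finite near $(\mu,\sigma)$. It therefore has a subgradient $(\beta,-\gamma)$ at this point. Since $V$ does not increase when an element of $\mathcal D$ is added to $\sigma'$, we have $\gamma\in\mathcal D^*$. The subgradient inequality, evaluated at the moments of $\pi$, gives

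$$\mathbb E_\pi\big[\mathbb I_{[\tilde\zeta+\tilde\eta\in A]}+f(\tilde\eta)\big]\ge\underline{\mathbb P}(A)+L(\beta,\gamma)\qquad\forall\pi\in\Pi_0.\tag{14}$$

Taking the constant perturbation $a\eta$ with $\eta\in\Xi$ and $a\to\infty$ shows that $f(\eta)\ge0$. Hence the pair is admissible.

Fix $\delta>0$. For a nonnegative Borel function on a product of Borel spaces, a $\delta$-minimizer in the second variable can be chosen as a universally measurable function of the first [1, Proposition 7.50]. Let $\eta(\zeta)$ be such a choice for (13). Set $\tilde\eta=\eta(\tilde\zeta)$ if $\|\eta(\tilde\zeta)\|\le N$ and $\tilde\eta=0$ otherwise. This defines an element of $\Pi_0$ for which the left-hand side of (14) is at most

$$\mathbb E_{\mathbb Q}[\min\{1,\rho(\tilde\zeta)\}]+\delta+\mathbb Q[\|\eta(\tilde\zeta)\|>N].$$

Letting $N\to\infty$ and $\delta\downarrow0$ shows that $(\beta,\gamma)$ attains the value $\underline{\mathbb P}(A)$ in (4). $\square$

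**Proof of Lemma 1.** We may assume that $S_j(s_j)>0$ for both $j$. Choose nonempty compact sets $C_j\subseteq\{\rho_j>s_j\}$. Suppose that $\zeta=\theta_0\zeta_0+\theta_1\zeta_1$ with $\zeta_j\in C_j$, and that $\eta\in\Xi$ satisfies $\sum_j\theta_j(s_j/f_j(\eta))^{1/p}\ge1$. Then there are finite numbers $a_j\ge0$ with

$$\theta_0a_0+\theta_1a_1=1,\qquad a_j^pf_j(\eta)\le s_j.$$

We have $a_j\eta\in\Xi$ and $f_j(a_j\eta)\le s_j<\rho_j(\zeta_j)$, which implies $\zeta_j+a_j\eta\in A_j$. Consequently,

$$\zeta+\eta=\theta_0(\zeta_0+a_0\eta)+\theta_1(\zeta_1+a_1\eta)\in A.$$

The event in (5) is thus contained in $\{\tilde\zeta\notin\theta_0C_0+\theta_1C_1\}$. By (Q), its probability is at most $1-M_\alpha(\mathbb Q[C_0],\mathbb Q[C_1])$. Inner regularity allows $\mathbb Q[C_j]$ to approach $S_j(s_j)$. $\square$

**Proof of Lemma 2.** We select a fractional part of $E$ by a variational problem. Its optimality conditions will place it inside a single event of the form (5).

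*Step 1: Regularization.* Fix $0<\delta<\min\{q_0,q_1\}/2$, and put

$$\bar S_j(s)=\frac1\delta\int_s^{\min\{s+\delta,1\}}S_j(r)\,dr,\qquad s\in[0,1].$$

This function is continuous with values in $[0,1]$. It satisfies $\bar S_j\le S_j$ on $(0,1]$, $\bar S_j(1)=0$ and $\int_0^1\bar S_j\ge\int_0^1S_j-\delta$. For $0\le b\le\mathbb E[X_j]$ define

$$\Psi_j(b)=\max_{\delta\le s\le1}\ \frac1s\Big(\int_0^s\bar S_j(r)\,dr-\delta-b\Big).\tag{15}$$

The function $\Psi_j$ is continuous, and the choice $s=1$ shows that $\Psi_j(b)\ge q_j-2\delta>0$.

Denote the maximand in (15) by $\psi(s)$. Then $\psi(\delta)\le0$ and $\psi'(s)=(\bar S_j(s)-\psi(s))/s$, so that $\psi'(1)<0$. Every maximizer $s$ is therefore interior and satisfies

$$\bar S_j(s)=\Psi_j(b).\tag{16}$$

*Step 2: The variational problem.* Maximize

$$J(\varphi)=\mathbb E[\varphi]+M_\alpha\big(\Psi_0(\mathbb E[\varphi X_0]),\Psi_1(\mathbb E[\varphi X_1])\big)$$

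over the random variables $\varphi$ with $0\le\varphi\le\mathbb I_E$. This set is weak\* compact in $L^\infty(\pi)$, and $J$ is weak\* continuous on it because $X_0$ and $X_1$ are integrable. Let $\varphi$ be a maximizer. Let $s_j$ attain the maximum in (15) for $b=\mathbb E[\varphi X_j]$, and set

$$y_j=\Psi_j(\mathbb E[\varphi X_j]),\qquad M=M_\alpha(y_0,y_1),\qquad\omega_j=(M/y_j)^{1-\alpha},\qquad Z=\sum_j\theta_j\omega_j\frac{X_j}{s_j}.$$

The partial derivatives of $M_\alpha$ at $(y_0,y_1)$ are $\theta_j\omega_j$.

Consider $\varphi_t=\varphi\,(1-t\,\mathbb I_{[Z>1]})$ for $t\in[0,1]$. Keeping $s_j$ fixed in (15) gives

$$\Psi_j(\mathbb E[\varphi_tX_j])\ge y_j+\frac t{s_j}\mathbb E[\varphi X_j\mathbb I_{[Z>1]}].$$

Since $M_\alpha$ is increasing in both arguments, we obtain

$$0\ge J(\varphi_t)-J(\varphi)\ge t\,\mathbb E\big[\varphi\,(Z-1)\,\mathbb I_{[Z>1]}\big]+o(t)\qquad\text{as }t\downarrow0.$$

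Hence $\varphi=0$ almost surely on $\{Z>1\}$.

*Step 3: Localization.* We claim that $Z\le1$ implies $\sum_j\theta_j(s_j/X_j)^{1/p}\ge1$. This is clear if some $X_j$ vanishes. Otherwise, Hölder's inequality gives

$$\sum_j\theta_j\omega_j^{1/(p+1)}\le Z^{1/(p+1)}\Big(\sum_j\theta_j(s_j/X_j)^{1/p}\Big)^{p/(p+1)}.$$

It suffices to show that the left-hand side is at least one. It equals $\sum_j\theta_j(y_j/M)^r$ with $r=(\alpha-1)/(p+1)$. The assumption $\alpha\le1$ means that $r\le0$, and the assumption $\alpha\ge-1/p$ means that $r\le\alpha$. If $r=0$, the sum is one. If $r<0$, the sum is $(M_r(y_0,y_1)/M)^r$, which is at least one because $M_r\le M_\alpha$.

*Step 4: Conclusion.* Steps 2 and 3, together with (5) and (16), yield

$$\mathbb E[\varphi]\le\pi[E\cap\{Z\le1\}]\le1-M_\alpha\big(\bar S_0(s_0),\bar S_1(s_1)\big)=1-M.$$

Thus $J(\varphi)\le1$, and

$$\pi[E]+M_\alpha(q_0-2\delta,q_1-2\delta)\le J(\mathbb I_E)\le J(\varphi)\le1.$$

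The claim follows as $\delta\downarrow0$. $\square$

**Proof of Theorem 1.** We may assume that $\underline{\mathbb P}(A_j)>0$ for $j=0,1$. For each $A_j$, choose a pair that attains the maximum in (4). Fix $\pi\in\Pi$ and define $S_j$, $X_j$ and $E$ as in Lemma 1. By (3) and (4),

$$q_j=\int_0^1S_j(s)\,ds-\mathbb E_\pi[X_j]\ge\underline{\mathbb P}(A_j)>0.$$

Lemmas 1 and 2 give $\pi[\tilde\zeta+\tilde\eta\in A]\ge M_\alpha(\underline{\mathbb P}(A_0),\underline{\mathbb P}(A_1))$. Taking the infimum over $\pi$ proves (6). $\square$

**Proof of Lemma 3.** For an admissible pair and $i\in\mathcal I$, the number

$$\tau_i^*=\inf\{f(\eta):\eta\in\Xi,\ t_i^\top\eta\ge1\}$$

is finite. By homogeneity, $(\beta,\gamma,\tau)\in\mathcal C$ if and only if $(\beta,\gamma)$ is admissible and $0\le\tau\le\tau^*$.

Let $A=\{\xi:T\xi<u\}$. If $\zeta\notin A$, then $\rho(\zeta)=0$. If $\zeta\in A$, then leaving $A$ requires $t_i^\top\eta\ge u_i-t_i^\top\zeta>0$ for some $i\in\mathcal I$, so $\rho(\zeta)=\min_{i\in\mathcal I}\tau_i^*(u_i-t_i^\top\zeta)^p$. The objective in (7) is nondecreasing in $\tau$, and thus (7) follows from (4).

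For $\tau>0$ and $s\in(0,1)$, the random variable inside the expectation exceeds $s$ exactly when $T\tilde\zeta<u-s^{1/p}w(\tau)$. If some $\tau_i$ is zero, this random variable vanishes. This proves the last statement. $\square$

**Proof of Theorem 2.** Part (i) is Theorem 1 applied to the sets $\{\xi:T\xi<u\}$.

For (ii), write $u=u(x)$ and $S(s)=F(u-s^{1/p}w(\tau))$. This function is nonincreasing. It tends to zero as $s\to\infty$ because $\mathcal I\ne\emptyset$, so $\Phi$ is finite. A change of variables shows that $\Phi(u,a\tau)=a\Phi(u,\tau)$ for $a>0$.

Suppose that (8) holds. Then $z=\sup\{s:S(s)>1-\epsilon\}$ is positive and finite, and $\Phi(u,\tau)=\int_0^z(S(s)-1+\epsilon)\,ds$. The triple $(\beta,\gamma,\tau)/z$ lies in $\mathcal C$, so Lemma 3 gives

$$G(u)\ge\int_0^1S(zs)\,ds-\frac{L(\beta,\gamma)}z=1-\epsilon+\frac{\Phi(u,\tau)-L(\beta,\gamma)}z\ge1-\epsilon.$$

Conversely, suppose that $G(u)\ge1-\epsilon$, and take a maximizer in (7). Its price is

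$$L(\beta,\gamma)=f(\mu)+\gamma^\top(\sigma-d(\mu)),$$

and both terms are nonnegative. Since the optimal value is positive, we have $\tau>0$. If the price were zero, (A) would force $\gamma=0$ and $f(\mu)=0$. Then $\beta=0$, either because $\mathcal B=\{0\}$ or because the linear function $f$ attains its minimum over $\Xi$ at an interior point. This would give $f=0$, which contradicts $\tau>0$. Hence

$$\Phi(u,\tau)\ge\int_0^1(S(s)-1+\epsilon)\,ds\ge L(\beta,\gamma)>0.$$

Multiplying the triple by $\epsilon/L(\beta,\gamma)$ yields a solution of (8).

For (iii), substitute $s=\exp(r)$ to obtain

$$\Phi(u,\tau)=\int_{\mathbb R}\exp(r)\,\big[F(u-\exp(r/p)\,w(\tau))-(1-\epsilon)\big]_+\,dr.$$

For $i\in\mathcal I$, the $i$-th argument of $F$ is $u_i-\exp((r-\log\tau_i)/p)$, which is jointly concave in $(u,\tau,r)$. The other arguments are linear. The function $F$ is nondecreasing, and it is log-concave by the log-concavity and inner regularity of $\mathbb Q$. The composition is therefore log-concave. Subtracting $1-\epsilon$ and taking the positive part preserves this property, because $y\mapsto\log(\exp(y)-1+\epsilon)$ is concave and increasing on its domain. Thus the integrand is jointly log-concave. By Prékopa's theorem [15], integrating a log-concave function over some of its variables gives a log-concave function of the others. $\square$

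**Proof of Lemma 4.** For $p=1$, membership in $\mathcal C$ means that the origin minimizes the finite convex function $\gamma^\top d(\eta)-b^\top\eta$ over $\Xi$, both for $b=\beta$ and for each $b=\beta+\tau_it_i$. By the optimality condition for convex minimization [16, Theorem 27.4], this holds for a given $b$ if and only if some subgradient $\nu$ of $\gamma^\top d$ at the origin satisfies $\nu-b\in\Xi^*$. The subgradient property reads $\gamma^\top d(\eta)\ge\nu^\top\eta$ for all $\eta$. Since $\gamma\in\mathcal D^*$, it is equivalent to $(-\nu,\gamma)\in\operatorname{epi}(d)^*$. $\square$

**Proof of Theorem 3.** Put $q=1-\epsilon$.

*Step 1: A convex margin function.* The function $G$ is nondecreasing. Lemma 3 and $L\ge0$ give $G\le F$, so $G(y\mathbf e)\to0$ as $y\to-\infty$. Feasibility provides a triple in $\mathcal C$ with $\tau>0$, and scaling makes its price arbitrarily small. Lemma 3 thus gives $G(y\mathbf e)\to1$ as $y\to\infty$. In particular, a scale as in (10) exists, and

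$$H(u,a)=\inf\{y:G(u+y\mathbf e)\ge a\}$$

is finite for $a\in(0,1)$. It is nondecreasing in $a$ and 1-Lipschitz in $u$ for the maximum norm.

By Theorem 2(i), $G$ is $(-1)$-concave. The set of $(u,y,z)$ with $z<-1$ and $G(u+y\mathbf e)\ge-1/z$ is therefore convex. It follows that $H(u,-1/z)$ is jointly convex in $(u,z)$.

Let $\|u\|_\infty\le2R$. By (10), $H(u,1-\epsilon/2)-H(u,q)\le6R$. For $0<\lambda\le\epsilon q/2$, comparing secant slopes in the variable $z$ gives

$$H(u,q+\lambda)-H(u,q-\lambda)\le6R\,\frac{(q-\lambda)^{-1}-(q+\lambda)^{-1}}{q^{-1}-(1-\epsilon/2)^{-1}}\le\frac{32R\lambda}{\epsilon q}.\tag{17}$$

Here the numerator of the fraction is at most $8\lambda/(3q^2)$, and its denominator is at least $\epsilon/(2q)$.

*Step 2: An approximate oracle.* Set

$$m'=m+1,\qquad r=\frac\delta9,\qquad\Delta=\frac{r^2}{2Rm'},\qquad\lambda=\frac{\epsilon q\Delta}{64R}.$$

Draw $N$ samples $\zeta_1,\dots,\zeta_N$, and let $\hat F$, $\hat G$ and $\hat H$ refer to their empirical distribution. The open lower orthants of $\mathbb R^m$ have Vapnik–Chervonenkis dimension $m$. By the uniform convergence theorem of [13], a sample size polynomial in $m$, $1/\lambda$ and $\log(1/\kappa)$ ensures $\sup_u|\hat F(u)-F(u)|\le\lambda$ with probability at least $1-\kappa/2$. We condition on a sample with this property.

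Lemma 3 holds for every nominal distribution, so $|\hat G-G|\le\lambda$ everywhere. Hence $H(u,q-\lambda)\le\hat H(u,q)\le H(u,q+\lambda)$, and (17) gives $|\hat H(u,q)-H(u,q)|\le\Delta/2$ for $\|u\|_\infty\le2R$.

For fixed $u$, let $\mathcal N=\{l:T\zeta_l<u\}$. By Lemmas 3 and 4, $\hat G(u)$ is the value of the conic program

$$
\begin{aligned}
&\text{maximize} && \tfrac1N\textstyle\sum_{l\in\mathcal N}z_l-L(\beta,\gamma)\\
&\text{subject to} && (\beta,\gamma,\tau)\in\mathcal C,\quad z_l\le1,\quad z_l\le\tau_i(u_i-t_i^\top\zeta_l)\quad\forall l\in\mathcal N,\ i\in\mathcal I.
\end{aligned}
$$

Bisection on $y\in[-4R,4R]$ therefore evaluates $H(u,q)$ with error at most $\Delta$, uniformly for $\|u\|_\infty\le2R$.

*Step 3: Minimization with the oracle.* We use the standard combination of random smoothing [8] and projected stochastic gradients [12]. Let $\mathcal Z=\{(u(x),c^\top x):x\in\mathcal X\}\subseteq[-R,R]^{m'}$. For a target $v$, the function

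$$h(u,t)=\max\{H(u,q),\,t-v\}$$

is convex and 1-Lipschitz for the maximum norm. Let $\tilde\omega$ be uniform on $[-1,1]^{m'}$, and put $h_r(z)=\mathbb E[h(z+r\tilde\omega)]$. Then $h_r$ is convex and differentiable, $h\le h_r\le h+r$, and

$$\partial_ih_r(z)=\frac1{2r}\,\mathbb E\big[h(z+r\tilde\omega^{i,+})-h(z+r\tilde\omega^{i,-})\big],$$

where $\tilde\omega^{i,\pm}$ is $\tilde\omega$ with component $i$ replaced by $\pm1$. One draw of $\tilde\omega$ and $2m'$ oracle calls yield a gradient estimate $g$. Each of its components has bias at most $\Delta/r$ and absolute value at most $2$.

Perform $K=\lceil(4Rm'/r)^2\rceil$ projected gradient steps on $\mathcal Z$ with step size $R/\sqrt K$. Each projection is a second-order cone program that also returns a preimage in $\mathcal X$. The diameter of $\mathcal Z$ is at most $2R\sqrt{m'}$, and $\|g\|_2\le2\sqrt{m'}$. Telescoping the squared distances to a minimizer $z^*$ of $h$ on $\mathcal Z$ gives

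$$\frac1K\sum_{l=1}^Kg_l^\top(z_l-z^*)\le\frac{4Rm'}{\sqrt K}\le r.$$

The bias contributes at most $2Rm'\Delta/r=r$ to the expected gap, and the smoothing contributes at most $r$. The average iterate $\bar z$ thus satisfies $\mathbb E[h(\bar z)-h(z^*)]\le3r$. By Markov's inequality, its gap is at most $6r$ with probability at least $1/2$.

*Step 4: Selection.* For each multiple $v$ of $r$ in $[-R,2R]$, run Step 3 independently $\lceil\log_2(2/\kappa)\rceil$ times. Each run yields a decision by averaging the preimages. Among the decisions whose oracle value for $H(u(x),q)$ is at most $7r$, return the cheapest.

One of the targets lies in $(v^*,v^*+r]$, and $h(z^*)\le0$ for this target. With probability at least $1-\kappa/2$, one of its runs produces a decision with $H(u(x),q)\le6r$ and $c^\top x\le v^*+7r$. This decision passes the test because $\Delta\le r$. The returned decision then costs at most $v^*+7r$ and satisfies $H(u(x),q)\le8r<\delta$, which implies $G(u(x)+\delta\mathbf e)\ge q$. All counts are polynomial in the stated parameters. $\square$

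**Proof of Theorem 4.** In all three instances $k=m=2$ and $T$ is the identity matrix.

For (i), use the mean-free variant with $\Xi=\{0\}\times\mathbb R_+$, $\mathcal D=\mathbb R_+$, $d(\eta)=|\eta_2|^p$, $\sigma=1$ and $\mu=0$. Let $\tilde\zeta_2=0$, and let $\tilde\zeta_1\le-1$ have the distribution function $F_1(t)=(-t)^{1/\alpha}$ for $t\le-1$. Its density, raised to the power $\alpha/(1-\alpha)$, is linear on its support. Borell's theorem thus shows that $\mathbb Q$ is $\alpha$-concave. For $u_2>0$, Lemma 3 gives

$$G(u)=\max_{\tau\ge0}\big\{F_1(u_1)\min\{1,\tau u_2^p\}-\tau\big\}=\big(F_1(u_1)-u_2^{-p}\big)_+,\tag{18}$$

while $G(u)=0$ for $u_2\le0$. If $\{G\ge1-\epsilon\}$ were convex for every $\epsilon\in(0,1)$, then the increasing union $\{G>0\}$ would be convex. Its intersection with $\{u_1\le-1\}$ is given by $u_2>(-u_1)^{-1/(\alpha p)}$. The exponent lies in $(0,1)$, so this set is nonconvex.

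For (ii), take the same instance with $\mathbb Q=\delta_0$. As in (18), $G(1,t)=1-t^{-p}$ for $t>1$. Inequality (6) would make $(1-t^{-p})^\alpha$ concave on $(1,\infty)$. For $\alpha>1$, however, this function is strictly increasing while its derivative tends to zero as $t\downarrow1$.

For (iii), let $\mathbb Q=\delta_0$, $\Xi=\mathbb R^2$ and $\mu=0$, and impose

$$\mathbb E[(\tilde\eta_j)_+^p]\le a=\frac\epsilon2,\qquad\mathbb E[(-\tilde\eta_j)_+^p]\le b=\frac{a^p}{(1-a)^{p-1}},\qquad j=1,2.$$

Suppose that $\tilde\eta_j\ge t>0$ with probability $\lambda$. Then $\lambda t^p\le a$. The zero mean gives $\mathbb E[(-\tilde\eta_j)_+]\ge\lambda t$, and Hölder's inequality yields $(\lambda t)^p\le b(1-\lambda)^{p-1}$. Conversely, every $\lambda\in(0,1)$ that satisfies both bounds is attained by the centered distribution on $\{t,-\lambda t/(1-\lambda)\}$. The largest possible probability is therefore $v(t)=\min\{v_1(t),v_2(t)\}$, where $v_1(t)=at^{-p}$ and $v_2(t)\in(0,1)$ solves the second bound with equality.

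Both functions are smooth and strictly decreasing, with $v_1(1)=v_2(1)=a$ and

$$v_1'(1)=-pa,\qquad v_2'(1)=-a\Big(1+\frac{(p-1)a}{p(1-a)}\Big)^{-1}>-a.$$

Hence $v(1+h)+v(1-h)\le v_1(1+h)+v_2(1-h)<\epsilon$ for some small $h>0$. By continuity and the union bound, the points $(t+h,t-h)$ and $(t-h,t+h)$ are feasible for some $t<1$ close to one.

At their midpoint $(t,t)$, choose $\lambda$ with $a<\lambda\le\min\{v(t),1/2\}$. Couple two copies of the above two-point distribution so that their upper atoms occur on disjoint events. The failure probability is then $2\lambda>\epsilon$, so the midpoint is infeasible. $\square$

**Proof of Proposition 2.** The rows of $T$ are the incidence vectors of the paths $P$, and all of them belong to $\mathcal I$. We have $f(\eta)=\sum_j(\gamma_j(\eta_j)_+-\beta_j\eta_j)$ and $L(\beta,\gamma)=b^\top\gamma$. Testing the definition of $\mathcal C$ with the negative and positive unit vectors gives $\beta_j\ge0$ and $\tau_P\le\gamma_j-\beta_j\le\gamma_j$ for $j\in P$. Conversely, $\beta=0$ and $\tau_P=\min_{j\in P}\gamma_j$ define a point of $\mathcal C$ for every $\gamma\ge0$. This choice is thus optimal in (7) for fixed $\gamma$. If all paths have positive slack, exchanging the minima over $P$ and over $j\in P$ gives the integrand of (11). Otherwise both integrands vanish.

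Now let $\mathbb Q=\delta_0$. The value (11) is zero unless all floats $\phi_j(0)$ are positive. In that case, reaching the level $t\in[0,1]$ in the first term costs $t\sum_jb_j/\phi_j(0)$, so the value is $(1-\sum_jb_j/\phi_j(0))_+$. The chance constraint therefore holds if and only if all floats are positive and $\sum_jb_j/\phi_j(0)\le\epsilon$.

Summing the first two lines of (12) along a path through $j$ gives $z_j-a_j-D_j(x)\le\phi_j(0)$. The earliest start times and the latest finish times attain equality for all $j$ at once. Since $g\ge0$ and $b>0$, system (12) is equivalent to the condition just derived. $\square$
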